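# A SHORT PROOF OF THE FISHER-RAO GENERALIZATION BOUND FOR RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tu, He and Tao (2020) bounded the Rademacher complexity and the classification risk of ReLU recurrent networks in terms of the matrix 1-norm and the Fisher-Rao norm. We prove all three of their theorems, with their constants, from one norm recursion and one averaging step. The proof takes a few lines, invokes no outside theorem, and uses neither a decomposition of the network nor a concentration inequality. It also gives stronger statements: the Fisher-Rao term can be deleted, and the risk bounds hold for every sample. The reason is that the right-hand sides of these risk bounds are never smaller than one. As a separate complement, we show that a change of data norm gives a complexity bound that does decrease with the sample size.

## 1 INTRODUCTION

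A recurrent neural network (RNN) processes a sequence by applying the same weights at every time step. A basic question in the theory of these models is how well norms of the weights control the gap between training error and test error.

Several methods have been applied to this question. Zhang et al. (2018) used a PAC-Bayes argument, while Chen et al. (2020) and Cheng et al. (2024) used covering numbers. Kusupati et al. (2018) and Joukovsky et al. (2021) estimated the Rademacher complexity of particular recurrent architectures. For feedforward networks, bounds free of the width can be obtained by removing one layer at a time (Bartlett & Mendelson, 2002; Golowich et al., 2018; Sellke, 2023).

Tu et al. (2020) gave a bound for ReLU RNNs in which the width does not appear. Their proof splits the network into a linear part and a sum of remainders. It controls the linear part by a Fisher-Rao norm and the remainders by matrix 1-norms, and then applies a multi-class margin theorem. We know of no other proof of their result. In particular, Cheng et al. (2024), who discuss it, establish different bounds.

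This paper makes three contributions.

- We prove the main theorem of Tu et al. (Theorem 2), along with their complexity bound (Theorem 1) and their bound for noisy training (Theorem 3). The argument has two steps: the weight norms bound the average size of the outputs, and the size of an output bounds its margin.
- The same argument shows that their two risk bounds are at least one for every admissible network and every sample. The bounds are therefore true but vacuous.
- We give a complexity bound of order $n^{-1/2}$ for bounded inputs under the same weight constraints. It plays no part in the proofs of Theorems 1–3.

Section 2 fixes the setting. Section 3.1 states the norm estimate, Sections 3.2 and 3.3 deduce the theorems, and Section 3.4 examines their dependence on the sample size. Appendices A–C contain the complete proofs of the three theorems.

## 2 PRELIMINARIES

We work in the setting of Tu et al. (2020). A network $\theta=(U,W,V)$ has weights $U\in\mathbb R^{m\times d}$, $W\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{k\times m}$. On an input $x=(x^{(1)},\dots,x^{(L)})\in\mathbb R^{Ld}$ it computes

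$$h_0=0,\qquad h_t=\rho\big(Ux^{(t)}+Wh_{t-1}\big),\qquad y_L(x)=Vh_L, \tag{1}$$

where $\rho(z)=\max\{z,0\}$ acts on each entry. Labels lie in $\mathcal Y=\{1,\dots,k\}$. For $k\ge2$ and $\alpha>0$, the margin and the margin loss are

$$\mathcal M_{y_L}(x,y)=[y_L(x)]_y-\max_{y'\ne y}[y_L(x)]_{y'},\qquad \Phi_\alpha(u)=\min\{1,\max\{0,1-u/\alpha\}\}.$$

The risk under a distribution $\mathcal D$ on $\mathbb R^{Ld}\times\mathcal Y$ is $\mathbb E[\mathbb 1_{\mathcal M_{y_L}(x,y)\le0}]$.

For a sample $(x_1,y_1),\dots,(x_n,y_n)$, let $X\in\mathbb R^{Ld\times n}$ have columns $x_1,\dots,x_n$. Let $X_t\in\mathbb R^{d\times n}$ be its block of rows for time $t$, and let the columns of $H_t\in\mathbb R^{m\times n}$ be the corresponding hidden states. The vector $\sigma$ is uniform on $\{-1,1\}^n$.

The matrix 1-norm is $\|A\|_1=\max_j\sum_i|a_{ij}|$. We also write

$$\|A\|_\infty:=\|A^T\|_1=\max_i\sum_j|a_{ij}|$$

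for the largest absolute row sum. The two classes of networks are

$$\Omega=\{\theta:\|V^T\|_1\le\beta_V,\ \|W^T\|_1\le\beta_W,\ \|U^T\|_1\le\beta_U\},\qquad \overline\Omega=\{\theta\in\Omega:\|\theta\|_{fs}\le r\}.$$

Here $r\ge0$, and $\|\theta\|_{fs}^2=\mathbb E\big\|\sum_{t=1}^L(L+2-t)VW^{L-t}Ux^{(t)}\big\|_\infty^2$ defines the Fisher-Rao norm of Tu et al. Finally, put

$$\Gamma=\sum_{s=0}^{L-1}\beta_W^s,\qquad \Lambda=\sum_{s=0}^{L-1}(s+1)\beta_W^s,\qquad\text{so that }\Gamma\le\Lambda.$$

This $\Lambda$ is the constant of Tu et al. Indeed, it equals $(L+L^2)/2$ when $\beta_W=1$. Otherwise the identity $(1-\beta_W)\Lambda=\Gamma-L\beta_W^L$ gives their formula $\Lambda=\frac1{1-\beta_W}\big(\frac{1-\beta_W^L}{1-\beta_W}-L\beta_W^L\big)$.

## 3 MAIN RESULT

Theorems 1–3 are numbered as in Tu et al. (2020). Throughout, $\lambda_{\min}$ is the smallest eigenvalue of $\mathbb E(xx^T)$. As in their paper, Theorems 1 and 2 assume $\lambda_{\min}>0$. We need this only to make the displayed expressions finite.

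### 3.1 Matrix 1-Norm for RNNs

The following estimate is the only property of RNNs that the three theorems require.

**Lemma 1.** *For every $X\in\mathbb R^{Ld\times n}$, every $\theta\in\Omega$ and every $y\in\mathcal Y$,*

$$\sum_{i=1}^n\big|[y_L(x_i)]_y\big|\le\beta_V\beta_U\|X^T\|_1\Gamma .$$

**Remark 1.** The recursion that proves Lemma 1 is standard. Tu et al. use it for the intermediate hidden states, as one step in estimating their remainders (their Appendix B.4). Our observation is that, applied to the output itself, it makes the rest of their argument unnecessary.

### 3.2 Generalization Bound for RNNs

A signed sum is at most the sum of the absolute values of its terms, so Lemma 1 already bounds the Rademacher complexity.

**Theorem 1** (Rademacher complexity)**.** *For every sample,*

$$\mathbb E_\sigma\sup_{\theta\in\overline\Omega,\,y\in\mathcal Y}\frac1n\sum_{i=1}^n[y_L(x_i)]_y\,\sigma_i\le\frac{r\|X\|_F}{2n}\sqrt{\frac1{\lambda_{\min}}}+\frac1n\beta_V\beta_U\|X^T\|_1\Lambda .$$

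*The inequality remains true if we delete the first term on the right, enlarge $\overline\Omega$ to $\Omega$, and replace $\Lambda$ by $\Gamma$.*

The risk bound does not need Theorem 1. A sample point can have a large margin only if its output is large, and averaging this fact as in Markov's inequality gives the next lemma.

**Lemma 2.** *For every labeled sample, every $\theta\in\Omega$ and every $\alpha>0$,*

$$1\le\frac1n\sum_{i=1}^n\Phi_\alpha\big(\mathcal M_{y_L}(x_i,y_i)\big)+\frac{k}{\alpha n}\beta_V\beta_U\|X^T\|_1\Gamma . \tag{2}$$

The main theorem follows because a risk is at most one.

**Theorem 2.** *Let $\alpha>0$ and $\delta\in(0,1]$. For every sample, and hence with probability at least $1-\delta$ over an i.i.d. sample from $\mathcal D$, all $\theta\in\overline\Omega$ satisfy*

$$\begin{aligned}\mathbb E[\mathbb 1_{\mathcal M_{y_L}(x,y)\le0}]\le{}&\frac1n\sum_{i=1}^n\mathbb 1_{\mathcal M_{y_L}(x_i,y_i)\le\alpha}+\frac{4k}\alpha\Big(\frac{r\|X\|_F}{2n}\sqrt{\frac1{\lambda_{\min}}}+\frac1n\beta_V\beta_U\|X^T\|_1\Lambda\Big)\\&+3\sqrt{\frac{\log(2/\delta)}{2n}} .\end{aligned}\tag{3}$$

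*The inequality remains true for all $\theta\in\Omega$ if we delete the terms containing $r$ and $\delta$, replace $4k$ by $k$, and replace $\Lambda$ by $\Gamma$.*

**Comparison with existing results.** The original proof of Theorem 2 passes through Lemmas 3–7 of Tu et al. (2020). These supply:

- a covariance-weighted estimate for the linear network, using a trace inequality;
- a telescoping expansion of the nonlinear remainder;
- a norm comparison for the terms of that expansion;
- a complexity estimate for each term;
- the margin theorem of Kuznetsov et al. (2015), a uniform convergence result that they cite without proof.

Of all this, we keep only the recursion inside the fourth item. The one new step is Lemma 2.

**Remark 2.** Our proofs use the activation only through $|\rho(z)|\le|z|$. Theorems 1–3 therefore hold for tanh as well.

### 3.3 Generalization Bound for Training with Random Noise

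Let $\epsilon_1,\dots,\epsilon_n\in\mathbb R^{Ld}$ have independent $\mathcal N(0,\sigma_\epsilon^2)$ entries with $\sigma_\epsilon>0$, and let $X_\epsilon$ be the matrix with these columns. Lemma 2 holds for arbitrary inputs, so it applies to $X+X_\epsilon$. This replaces the Lipschitz and Gaussian estimates in Lemmas 8–12 of Tu et al.

**Theorem 3.** *Let $\alpha>0$ and $\delta\in(0,1]$. For every sample and every value of the noise, and hence with probability at least $1-\delta$, all $\theta\in\overline\Omega$ satisfy*

$$\begin{aligned}\mathbb E[\mathbb 1_{\mathcal M_{y_L}(x,y)\le0}]\le{}&\frac1n\sum_{i=1}^n\Phi_\alpha\big(\mathcal M_{y_L}(x_i+\epsilon_i,y_i)\big)+\frac2\alpha\sum_{t=1}^L\beta_V\beta_U\beta_W^{L-t}\sigma_\epsilon\sqrt{2\log(2d)}+3\sqrt{\frac{\log(2/\delta)}{2n}}\\&+\frac{4k}\alpha\Big(\frac{r\|X+X_\epsilon\|_F}{2n}\sqrt{\frac1{\lambda_{\min}+\sigma_\epsilon^2}}+\frac1n\beta_V\beta_U\|X^T+X_\epsilon^T\|_1\Lambda\Big).\end{aligned}\tag{4}$$

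### 3.4 Analysis of Generalization Bound

This section interprets the theorems and is not used in their proofs.

#### 3.4.1 Generalization and Sample Size

By Lemma 2, the right-hand sides of (3) and (4) are always at least one. No choice of margin, weights or noise level makes them informative.

Tu et al. associate the matrix 1-norm term with a rate $\mathcal O(1/n)$. However, $\|X^T\|_1$ contains a sum over the sample. By the law of large numbers,

$$\frac1n\|X^T\|_1=\max_j\frac1n\sum_{i=1}^n|[x_i]_j|\ \longrightarrow\ \max_j\mathbb E|[x]_j|\quad\text{almost surely},$$

and the limit is positive unless $x=0$ almost surely. Nagarajan & Kolter (2019) observed a related effect empirically, in which the weight norms appearing in generalization bounds grow with $n$.

This is not a matter of how the norm is read. Take $L=d=1$ and $m=k=2$, let $x$ be uniform on $\{-1,1\}$, and set

$$U=\begin{pmatrix}1\\-1\end{pmatrix},\qquad W=0,\qquad V=\frac12\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

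Since $VU=0$, this network belongs to $\overline\Omega$ with $r=0$ and $\beta_U=\beta_V=\beta_W=1$. Its output is always $(\frac12,-\frac12)$. The left-hand side in Theorem 1 is thus at least $\mathbb E|S|/(2n)$, where $S=\sum_i\sigma_i$. Hölder's inequality gives $(\mathbb E|S|)^2\ge(\mathbb ES^2)^3/\mathbb ES^4\ge n/3$, so this is at least $1/(2\sqrt{3n})$. Theorem 1 would therefore be false if $\|X^T\|_1$ were replaced by a quantity that stays bounded in this example, such as $\|X\|_1$.

#### 3.4.2 Generalization and the Choice of Data Norm

A bound that decreases with $n$ has to use cancellation among the signs $\sigma_i$. Standard tools provide this once the rows of $X$ are measured in the Euclidean norm.

**Proposition 1.** *Let $B$ be the largest Euclidean norm of a row of $X$. Then*

$$\mathbb E_\sigma\sup_{\theta\in\Omega,\,y\in\mathcal Y}\frac1n\sum_{i=1}^n[y_L(x_i)]_y\,\sigma_i\le\frac{\beta_V\beta_UB}{n}\Big(\Gamma\sqrt{2\log(2d)}+\sqrt2\,\Lambda\Big).$$

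If the input entries lie in $[-1,1]$, then $B\le\sqrt n$ and the bound is $\mathcal O(n^{-1/2})$. It does not involve $m$, $r$ or $\lambda_{\min}$, and for $\beta_W<1$ it is bounded uniformly in $L$.

The proof follows the layer-by-layer method of Bartlett & Mendelson (2002). Golowich et al. (2018) showed how to avoid losing a factor of two at each layer, and Sellke (2023) refined their argument by using concentration at intermediate layers. We avoid that factor by the device for unions of classes described by Maurer et al. (2014).

## 4 CONCLUSION

The three theorems of Tu et al. (2020) follow from a row-sum estimate for the outputs and the fact that a margin is at most the $\ell_1$ norm of the output. The proof also shows that their Fisher-Rao term is redundant and that their risk bounds are never below one. Proposition 1 restores decay in the sample size, but like the original bounds it grows exponentially in $L$ when $\beta_W>1$. We leave open whether a Fisher-Rao constraint can improve on it.

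## A PROOFS IN SECTION 3.1

### A.1 Proof of Lemma 1

*Proof.* The norm $\|\cdot\|_\infty$ is the operator norm on $\ell_\infty$, so it is submultiplicative. It does not increase when rows are deleted or when $\rho$ is applied. By (1),

$$\|H_t\|_\infty\le\|UX_t+WH_{t-1}\|_\infty\le\beta_U\|X\|_\infty+\beta_W\|H_{t-1}\|_\infty .$$

Iterating from $H_0=0$ gives $\|H_L\|_\infty\le\beta_U\|X\|_\infty\Gamma$, and so $\|VH_L\|_\infty\le\beta_V\beta_U\|X^T\|_1\Gamma$. The sum in the lemma is the $y$-th absolute row sum of $VH_L$. □

## B PROOFS IN SECTION 3.2

### B.1 Proof of Theorem 1

*Proof.* For all $\sigma$, all $\theta\in\Omega$ and all $y$, Lemma 1 gives

$$\frac1n\sum_i[y_L(x_i)]_y\,\sigma_i\le\frac1n\sum_i\big|[y_L(x_i)]_y\big|\le\frac1n\beta_V\beta_U\|X^T\|_1\Gamma .$$

Taking the supremum and the expectation proves the stronger form. The original form follows because $\overline\Omega\subseteq\Omega$, $\Gamma\le\Lambda$ and $r\ge0$. □

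### B.2 Proof of Lemma 2

*Proof.* The margin is the difference of two distinct coordinates of $y_L(x_i)$, so it is at most $\|y_L(x_i)\|_1$. The function $\Phi_\alpha$ is nonincreasing, and $\Phi_\alpha(u)\ge1-u/\alpha$ for $u\ge0$. Hence

$$1\le\Phi_\alpha\big(\mathcal M_{y_L}(x_i,y_i)\big)+\frac1\alpha\sum_{y=1}^k\big|[y_L(x_i)]_y\big| .$$

Average over $i$ and apply Lemma 1 to each of the $k$ coordinates. □

### B.3 Proof of Theorem 2

*Proof.* Let $\theta\in\Omega$. By Lemma 2 and $\Phi_\alpha(u)\le\mathbb 1_{u\le\alpha}$,

$$\mathbb E[\mathbb 1_{\mathcal M_{y_L}(x,y)\le0}]\le1\le\frac1n\sum_i\mathbb 1_{\mathcal M_{y_L}(x_i,y_i)\le\alpha}+\frac k{\alpha n}\beta_V\beta_U\|X^T\|_1\Gamma .$$

This is the stronger form. It implies (3), since $\Gamma\le4\Lambda$ and the remaining terms of (3) are nonnegative. □

## C PROOFS IN SECTION 3.3

### C.1 Proof of Theorem 3

*Proof.* Applying Lemma 2 to the points $(x_i+\epsilon_i,y_i)$ gives

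$$\mathbb E[\mathbb 1_{\mathcal M_{y_L}(x,y)\le0}]\le1\le\frac1n\sum_i\Phi_\alpha\big(\mathcal M_{y_L}(x_i+\epsilon_i,y_i)\big)+\frac k{\alpha n}\beta_V\beta_U\|X^T+X_\epsilon^T\|_1\Gamma .$$

This implies (4), since $\Gamma\le4\Lambda$ and the remaining terms of (4) are nonnegative. □

## D PROOFS IN SECTION 3.4

### D.1 Proof of Proposition 1

We use three textbook inequalities. None of them is needed for Theorems 1–3.

**(a) Contraction** (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). If $A\subset\mathbb R^n$ is bounded and $\rho$ is a 1-Lipschitz function applied to each entry, then $\mathbb E\sup_{a\in A}\langle\rho(a),\sigma\rangle\le\mathbb E\sup_{a\in A}\langle a,\sigma\rangle$.

**(b) Massart's lemma** (Mohri et al., 2018, Theorem 3.7). If $a_1,\dots,a_N\in\mathbb R^n$ have Euclidean norm at most $B$, then $\mathbb E\max_j\langle a_j,\sigma\rangle\le B\sqrt{2\log N}$.

**(c) Efron–Stein** (Boucheron et al., 2013, Theorem 3.1, for uniform signs). Let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign reversed, and write $u_+=\max\{u,0\}$. Every $Z:\{-1,1\}^n\to\mathbb R$ satisfies $\operatorname{Var}Z\le\frac12\sum_i\mathbb E\big(Z(\sigma)-Z(\sigma^{(i)})\big)_+^2$.

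*Proof.* Let $A_t$ be the compact set of all rows of $H_t$ as $\theta$ ranges over $\Omega$. Define

$$D_t=\max_{a\in A_t}\|a\|_2,\qquad Z_t(\sigma)=\max_{a\in A_t}\langle a,\sigma\rangle,\qquad S_t=\max\{Z_t(\sigma),Z_t(-\sigma)\}=\max_{\theta\in\Omega}\|H_t\sigma\|_\infty .$$

Each row of $H_t$ has the form $\rho(u^TX_t+w^TH_{t-1})$ for vectors $u,w$ with $\|u\|_1\le\beta_U$ and $\|w\|_1\le\beta_W$. The triangle inequality gives $D_t\le\beta_UB+\beta_WD_{t-1}$, and therefore $D_t\le\beta_UB\sum_{s=0}^{t-1}\beta_W^s$. By (a), followed by (b) for the rows of $X_t$ and their negatives,

$$\mathbb EZ_t\le\beta_U\mathbb E\|X_t\sigma\|_\infty+\beta_W\mathbb ES_{t-1}\le\beta_UB\sqrt{2\log(2d)}+\beta_W\mathbb ES_{t-1}.$$

If $a$ attains the maximum in $Z_t(\sigma)$, then $Z_t(\sigma)-Z_t(\sigma^{(i)})\le2|a_i|$ for each $i$. Thus (c) gives $\operatorname{Var}Z_t\le2D_t^2$. Since $\sigma$ and $-\sigma$ have the same law,

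$$\mathbb ES_t=\mathbb EZ_t+\tfrac12\mathbb E|Z_t(\sigma)-Z_t(-\sigma)|\le\mathbb EZ_t+\mathbb E|Z_t-\mathbb EZ_t|\le\mathbb EZ_t+\sqrt2\,D_t .$$

Combine the last two displays and iterate from $S_0=0$. Because $\sum_{t=1}^L\beta_W^{L-t}\sum_{s=0}^{t-1}\beta_W^s=\Lambda$, we obtain

$$\mathbb ES_L\le\beta_UB\Big(\Gamma\sqrt{2\log(2d)}+\sqrt2\,\Lambda\Big).$$

Finally, $\sum_i[y_L(x_i)]_y\,\sigma_i=[VH_L\sigma]_y\le\beta_VS_L$ for all $\theta\in\Omega$ and $y\in\mathcal Y$, which proves the proposition. □
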